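# A NOTE ON THE NECESSITY OF LIPPMAN'S CONDITIONS FOR UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

> Van Nunen and Wessels showed that Lippman's conditions for discounted semi-Markov decision processes can be weakened. This note determines, for Borel state and action spaces, what the stronger conditions express. Fix the law of motion, the reward rates and the initial state, and let the sojourn times and the randomized stationary policy vary. A Lippman weight function of degree $m$, finite at the initial state, exists if and only if the expected discounted absolute reward is finite whenever the speed of the transitions has a finite discounted $m$th moment. The conditions of van Nunen and Wessels, imposed for every discount factor, are the limiting case of bounded speed. We also characterize Lippman's conditions, with the degree left free, by the number of transitions, and give the sharp tail condition on this number for each degree.

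Lippman [9] made Denardo's contraction theory [4] available for unbounded rewards by requiring a weight function whose $m$th power mean grows by at most a constant in each transition. Van Nunen and Wessels [11] deduced from this a linear inequality which gives one-stage contraction in a weighted supremum norm (cf. Wessels [13]), and the linear inequality has become the usual assumption. It is well understood when such an inequality can be solved. Hordijk [7] develops the underlying potential theory, and van Hee and Wessels [6] characterize the processes which possess a strongly excessive function. For jump processes with given rates, Spieksma [12] and Zhang [14] prove converse theorems for the linear drift conditions that exclude explosion. Lippman's inequality is nonlinear for $m>1$, and we know of no converse theorem for it. So it is natural to ask which processes satisfy his conditions, and what is given up by weakening them. The answer is that they express the finiteness of the rewards under unbounded changes of the time scale.

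The state space $S$ and the action space $A$ are standard Borel spaces. For $z=(x,a)$, the law of motion $q(\cdot\mid z)$ and the real valued reward $r(z)$ are Borel measurable, and $Pu(z)\equiv\int_S u(y)\,q(dy\mid z)$. With discount rate $\alpha>0$ and sojourn time distribution $t(\cdot\mid z)$ we put $\beta(z)\equiv\int_0^\infty e^{-\alpha\tau}t(d\tau\mid z)$. Throughout, $0\cdot\infty=0$ and $\|Y\|_m\equiv(E|Y|^m)^{1/m}$.

Both [9] and [11] assume $\sup_z\beta(z)<1$. The remaining requirements can be stated in terms of $q$ and $r$. For real $m\ge1$ they are as follows.

$(L_m)$ There are a Borel function $w\ge1$ and positive numbers $b,M$ such that for all $z$
$$|r(z)|\le Mw(x)^m,\qquad Pw^m(z)\le[w(x)+b]^m .$$

$(W)$ For every $\beta\in(0,1)$ there are a Borel function $v>0$ and numbers $M>0$, $\rho\in(\beta,1)$ such that for all $z$
$$|r(z)|\le Mv(x),\qquad \beta Pv(z)\le\rho v(x).$$

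Lippman takes $m$ to be an integer and also imposes his inequality for the exponents $1,\dots,m-1$; these cases follow by Jensen's inequality. The theorem of [11] says that his conditions imply $(W)$.

We allow weight functions to take the value $+\infty$. A condition holds *at $x$* if its weight functions can be chosen finite at $x$, and *on $S$* if they can be chosen finite everywhere. The set where a weight function is finite cannot be left. Hence a condition at $x$ is the original condition on a closed set of states containing $x$. The two notions coincide if $S$ is countable and all states can be reached from $x$.

We now let the sojourn times vary, and read $r$ as a reward per unit of time. Neither condition is affected by this reading: a one period reward $r(z)$ corresponds to the rate $\alpha r(z)/(1-\beta(z))$, which is within constant factors of $r(z)$ when $\sup_z\beta(z)<1$.

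A *clock* is a Borel family of distributions $t(\cdot\mid z)$ on $[0,\infty)$, none of them concentrated at $0$. No uniform bound on $\beta(z)$ is assumed. The *speed* of the clock is
$$s(z)\equiv\frac{\beta(z)}{1-\beta(z)} .$$
For exponential sojourn times, $\alpha s(z)$ is the transition rate. A *policy* is randomized and stationary, i.e. a Borel kernel $f(da\mid x)$.

Given an initial state, a clock and a policy, let $Z_n=(X_n,A_n)$ be the successive state-action pairs and $Z(\tau)$ the pair in force at time $\tau$. Given the $Z_n$, the sojourn times are independent with distributions $t(\cdot\mid Z_n)$. Let $N$ be the number of transitions before an independent exponential time with parameter $\alpha$. Then
$$R\equiv E|r(Z_N)|=\alpha E\int_0^\infty e^{-\alpha\tau}|r(Z(\tau))|\,d\tau,\qquad E\,s(Z_N)^m=\alpha E\int_0^\infty e^{-\alpha\tau}s(Z(\tau))^m\,d\tau .$$
Here quantities indexed by $N$ are zero on $\{N=\infty\}$, and the integrands are zero after an explosion.

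**THEOREM 1.** *Let $m\ge1$. In (i)–(iii) the initial state $x$ is fixed.*

*(i) $(L_m)$ holds at $x$ if and only if $R<\infty$ for every clock and policy with $E\,s(Z_N)^m<\infty$.*

*(ii) $(W)$ holds at $x$ if and only if $R<\infty$ for every clock with bounded speed and every policy.*

*(iii) $(L_k)$ holds at $x$ for some $k$ if and only if $R<\infty$ for every clock and policy under which all moments of $N$ are finite.*

*(iv) If $(L_m)$ holds at every state, then $(L_k)$ holds on $S$ for every $k>m$. If $(W)$ holds at every state, it holds on $S$.*

*In (i)–(iii) it suffices to consider exponential sojourn times.*

In particular, weight functions as in [9], finite everywhere, exist if and only if for some $m$ the criterion in (i) is met from every initial state. Part (ii) is in essence the classical construction of excessive functions from potentials [6], [7]. It is included to show that the two sets of conditions differ exactly as a finite $m$th moment differs from boundedness.

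For a fixed degree, the relation with the number of transitions is more delicate.

**THEOREM 2.** *Let $m\ge1$ and let $x$ be the initial state.*

*(i) If $R<\infty$ for every clock and policy with $EN^m<\infty$, then $(L_m)$ holds at $x$.*

*(ii) If $(L_m)$ holds at $x$, then $R<\infty$ for every clock and policy with $\sum_n\Pr(N\ge n)^{1/m}<\infty$.*

*(iii) Let $1=p_0>p_1>\cdots$ tend to $0$, with $\sum_n p_n^{1/m}=\infty$. Then there are a countable model with one action which satisfies $(L_m)$ on $S$, an initial state and a clock, such that $\Pr(N\ge n)=p_n$ for all $n$ and $R=\infty$.*

The proofs rest on four lemmas. These concern the inequality
$$|r(z)|+sPV(z)\le(1+s)V(x)+\Psi(s)\qquad\text{for all } z=(x,a),\ s\in I,\tag{1}$$
which is the Bellman inequality of a controller who can buy any speed $s\in I$ at cost rate $\Psi(s)$. Only two cases are needed: the *power case* $I=[0,\infty)$, $\Psi(s)=Cs^m$ with $C>0$, and the *bounded case* $I=[0,\ell]$, $\Psi=0$ with $\ell>0$. A *solution* of (1) is a Borel function $V:S\to[0,\infty]$ satisfying it.

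**LEMMA 1.** *$(L_m)$ holds at $x$ [on $S$] if and only if for some $C$ the power case has a solution which is finite at $x$ [on $S$]. $(W)$ holds at $x$ [on $S$] if and only if for every $\ell$ the bounded case has such a solution.*

**PROOF.** All inequalities are trivial at states where the weight is infinite.

Assume $(L_m)$ and put $B\equiv(1+b)^m-1$. Convexity and $w\ge1$ give $(w+b)^m\le w^m+Bw^{m-1}$. Also $2Bs\,w^{m-1}\le w^m+(2Bs)^m$. So $V\equiv2Mw^m$ satisfies
$$|r|+sPV\le Mw^m+sV+2MBs\,w^{m-1}\le(1+s)V+M(2B)^ms^m .$$
Conversely, let $V$ solve the power case and put $w\equiv(V+1)^{1/m}$. The choice $s=0$ gives $|r|\le w^m$. The choice $s=w(x)$ gives
$$Pw^m\le w^m+(1+C)w^{m-1}\le[w+(1+C)/m]^m .$$

Under $(W)$, take $\beta=2\ell/(2\ell+1)$. Then $Pv\le v+v/(2\ell)$, and $V\equiv2Mv$ solves the bounded case. Conversely, a solution of the bounded case gives $|r|\le v$ and $Pv\le(1+1/\ell)v$ for $v\equiv V+1$. For given $\beta$, choose $\ell$ with $\rho\equiv\beta(1+1/\ell)<1$. ∎

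It is convenient to let the speed depend on the past. A *strategy* from $x$ consists of variables $Z_n=(X_n,A_n)$ and speeds $s_n\in[0,\infty)$, adapted to a filtration $(\mathcal F_n)$, and a variable $N\in\{0,1,\dots,\infty\}$. We require that $X_0=x$, that $X_{n+1}$ has distribution $q(\cdot\mid Z_n)$ given $\mathcal F_n$, and that
$$\Pr(N>n\mid\mathcal F_\infty)=\prod_{k=0}^n\frac{s_k}{1+s_k}.$$
Again $R\equiv E|r(Z_N)|$. A clock and a policy define a strategy with $s_n=s(Z_n)$. An initial lottery among countably many strategies is also a strategy. We call a strategy *bounded* if $N$ and all speeds are bounded by a constant. For $\mathcal F_n$-measurable $Y\ge0$ and Borel $u\ge0$ the definition gives
$$E[Y;\,N>n]=E[s_nY;\,N=n],\tag{2}$$
$$E[u(X_{n+1});\,N>n]=E[Pu(Z_n);\,N>n].\tag{3}$$

**LEMMA 2.** *For every strategy from $x$ the following holds.*

*(a) If $V$ solves (1) and all speeds lie in $I$, then $R\le V(x)+E\Psi(s_N)$.*

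*(b) $\|N+1\|_m\le m(1+\|s_N\|_m)$.*

*(c) If $w$ is as in $(L_m)$, then $\|w(X_N)\|_m\le w(x)+b\sum_{n\ge1}\Pr(N\ge n)^{1/m}$.*

**PROOF.** (a) Put $z=Z_n$, $s=s_n$ in (1) and integrate over $\{N=n\}$. By (2) and (3),
$$E[|r(Z_n)|;N=n]+E[V(X_{n+1});N\ge n+1]\le E[V(X_n);N\ge n]+E[\Psi(s_n);N=n].$$
By induction,
$$E[|r(Z_N)|;N\le n]+E[V(X_{n+1});N\ge n+1]\le V(x)+E[\Psi(s_N);N\le n].$$
Now let $n\to\infty$.

(b) This is the Garsia–Neveu argument for compensators (see [10]). Let $Y\equiv\min(N+1,K)$ for a positive integer $K$. By (2), $\Pr(N\ge n)=E[1+s_n;N=n]$. Hence
$$EY^m\le m\sum_{n<K}(n+1)^{m-1}\Pr(N\ge n)\le mE[(1+s_N)Y^{m-1}]\le m(1+\|s_N\|_m)\|Y\|_m^{m-1}.$$
Divide by $\|Y\|_m^{m-1}$ and let $K\to\infty$.

(c) Let $Y_n\equiv w(X_{\min(N,n)})$. By (3),
$$EY_{n+1}^m=E[Y_n^m;N\le n]+E[Pw^m(Z_n);N>n]\le E\big(Y_n+b1_{\{N>n\}}\big)^m .$$
So $\|Y_{n+1}\|_m\le\|Y_n\|_m+b\Pr(N>n)^{1/m}$. Sum over $n$ and apply Fatou's lemma. ∎

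**LEMMA 3.** *In either case of (1), let $J(x)$ be the supremum of $R-E\Psi(s_N)$ over the bounded strategies from $x$ with speeds in $I$. If $J$ is finite at $x$ [on $S$], then (1) has a solution which is finite at $x$ [on $S$].*

**PROOF.** A function $u$ is upper semianalytic (u.s.a.) if all sets $\{u>c\}$ are analytic. This property is preserved by sums, by products with nonnegative Borel functions, by pointwise limits, by integration with respect to a Borel kernel, and by taking the supremum over a coordinate. For bounded functions such a supremum admits universally measurable $\varepsilon$-maximizers [1, Lemma 7.30, Propositions 7.47, 7.48, 7.50].

Put $u_0\equiv0$ and
$$u_{n+1}(y)\equiv\sup_{a\in A,\ s\in I\cap[0,n]}\frac{\min(|r(y,a)|,n)-\Psi(s)+sPu_n(y,a)}{1+s}.$$
The $u_n$ are bounded, nonnegative and u.s.a., and they increase to a u.s.a. function $u$. By monotone convergence, $u$ satisfies (1).

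For $k=0,\dots,n-1$, use at stage $k$ an $\varepsilon$-maximizer in the formula for $u_{n-k}$. Afterwards use a fixed action and speed $0$. Since $s_{n-1}=0$, this strategy is bounded, and backward induction gives $R-E\Psi(s_N)\ge u_n(X_0)-n\varepsilon$. Hence $u\le J$. For countable $S$ the proof is complete.

In general $u$ must be replaced by a Borel function. We use separation arguments of a kind familiar from the theory of gambling houses [3], and first show:

(F) If $h$ is Borel and $Pu\le h$, there is a Borel $u'\ge u$ with $Pu'\le h$.

Let $\mu_z$ be the product of $q(\cdot\mid z)$ and Lebesgue measure on $S\times[0,\infty)$. Let $\Phi$ be the family of sets whose outer $\mu_z$-measure is at most $h(z)$ for all $z$. If $T$ is Polish and $G\subset T\times S\times[0,\infty)$ is analytic, then $(\xi,z)\mapsto\mu_z(G_\xi)$ is u.s.a. So $\{\xi\in T:G_\xi\notin\Phi\}$ is analytic. By the first reflection theorem [8, Theorem 35.10, dual form], every analytic member of a family with this property is contained in a Borel member. Apply this to $\{(y,\tau):0\le\tau<u(y)\}$, and let $u'(y)$ be the Lebesgue measure of the $y$-section of the Borel set obtained. Fubini's theorem gives (F).

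Next choose a Borel $V_0\ge u$ which is finite where required. For a single state $x$, take $V_0(x)=u(x)$ and $V_0=\infty$ elsewhere. If $u$ is finite on $S$, the analytic sets $\{u>n\}$ have empty intersection. By Novikov's theorem [8, Theorem 28.5] they have Borel supersets $B_n$ with empty intersection, and we take $V_0(y)\equiv\min\{n:y\notin B_n\}$.

Given a Borel $V_k\ge u$, let
$$h_k(y,a)\equiv\inf_s\frac{(1+s)V_k(y)+\Psi(s)-|r(y,a)|}{s},$$
where $s$ runs through the positive rationals in $I$. Then $h_k$ is Borel and $Pu\le h_k$. Take $u'$ from (F) and put $V_{k+1}\equiv\min(V_k,u')$. The function $V\equiv\inf_kV_k$ satisfies $PV\le h_k$ for every $k$. Letting $k\to\infty$ gives (1) for positive rational $s\in I$, and by continuity for all positive $s\in I$. For $s=0$ it follows from $V\ge u$. ∎

The last lemma returns from strategies to clocks. It uses the method of occupation measures (cf. Borkar [2]). The point is that forgetting the past averages the speed, so that its moments remain under control.

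**LEMMA 4.** *Consider a strategy from $x$ with $Es_N<\infty$ and $R=\infty$. There are a policy and an exponential clock with speed $s\ge1$ under which $R=\infty$ from $x$, with the following property. For each $k\ge1$, if $Es_N^k<\infty$ under the strategy, then $E\,s(Z_N)^k<\infty$ under the clock and policy. If $s_N$ is bounded, so is $s$.*

**PROOF.** By Lemma 2(b), $N<\infty$ almost surely. Let $\nu$ be the distribution of $Z_N$ and
$$\kappa(B)\equiv\sum_n\Pr(Z_n\in B,\ N>n).$$
By (2), $\kappa=\sigma\nu$, where $\sigma(z)$ is a finite nonnegative Borel version of $E[s_N\mid Z_N=z]$, chosen bounded if $s_N$ is. By (3), the marginal of $\nu+\kappa$ on $S$ is $\delta_x+\kappa q$.

A small modification makes the speed positive. Let $\Gamma_0$ be the kernel on $S\times A$ which moves according to $q$ and then selects a fixed action. Put
$$\nu'\equiv\sum_{j\ge0}2^{-j-1}\nu\Gamma_0^j,\qquad\kappa'\equiv\kappa+\nu',\qquad\mu\equiv\nu'+\kappa' .$$
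These measures are finite. Since $2\nu'=\nu+\nu'\Gamma_0$, the marginal $\mu_S$ of $\mu$ is $\delta_x+\kappa'q$. Write $\nu=\varphi\nu'$ with Borel $\varphi$, $0\le\varphi\le2$. Take the exponential clock with speed $s\equiv1+\varphi\sigma$. Then $\kappa'=s\nu'$, so that
$$\kappa'(dz)=\beta(z)\mu(dz),\qquad\nu'(dz)=(1-\beta(z))\mu(dz).$$

Define the policy $f$ by the disintegration $\mu(dy,da)=\mu_S(dy)f(da\mid y)$. Put $\mu_0\equiv\delta_x\otimes f$ and $\Gamma(dy,da\mid z)\equiv\beta(z)q(dy\mid z)f(da\mid y)$. Then $\mu=\mu_0+\mu\Gamma$. Therefore $\eta\equiv\mu-\sum_n\mu_0\Gamma^n$ is a finite nonnegative measure with $\eta=\eta\Gamma$. Comparing total masses gives $\int(1-\beta(z))\,\eta(dz)=0$, so $\eta=0$.

Under the new clock and policy, $Z_N$ thus has distribution $(1-\beta(z))\mu(dz)=\nu'(dz)$. As $\nu'\ge\nu/2$, we have $R=\infty$. Finally, by Jensen's inequality,
$$\int(s-1)^k\,d\nu'=\int\varphi^{k-1}\sigma^k\,d\nu\le2^{k-1}Es_N^k ,$$
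where the last expectation refers to the given strategy. ∎

**PROOF OF THEOREM 1.** The "only if" parts of (i) and (ii) follow from Lemmas 1 and 2(a). That of (iii) follows from Lemma 2(c), whose series converges when all moments of $N$ are finite.

Suppose that $(L_m)$ fails at $x$. By Lemmas 1 and 3, $J(x)=\infty$ in the power case for every $C$. So for each $j\ge1$ there is a bounded strategy whose reward $R_j$ and moment $\Lambda_j\equiv Es_N^m$ satisfy
$$R_j\ge2^j(1+\Lambda_j).\tag{4}$$
Select the $j$th strategy with probability $c\,2^{-j}/(1+\Lambda_j)$, where $c$ is the normalizing constant. This lottery has $R=\infty$ and $Es_N^m\le c$. Lemma 4 gives a clock and a policy which violate the criterion in (i).

If $(W)$ fails at $x$, then $J(x)=\infty$ in the bounded case for some $\ell$. We obtain (4) with $\Lambda_j\equiv0$ and speeds at most $\ell$, and (ii) follows in the same way.

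If $(L_j)$ fails at $x$ for every integer $j$, we can arrange (4) with $\Lambda_j\equiv Es_N^j$. Fix $k\ge1$. Under the $j$th strategy $Es_N^k$ is finite, and it is at most $1+\Lambda_j$ when $j\ge k$. So the lottery has $R=\infty$, while all moments of $s_N$ are finite. Lemmas 4 and 2(b) now give (iii).

For (iv), let $(L_m)$ hold at $x$, with $V$ and $C$ from Lemma 1. By Lemma 2(a), every bounded strategy from $x$ satisfies
$$R-Es_N^k\le V(x)+\sup_{s\ge0}(Cs^m-s^k)<\infty .$$
Thus for the single cost $\Psi(s)=s^k$ the function $J$ is finite on $S$, and Lemmas 3 and 1 apply. Likewise, if $(W)$ holds at every state, $J$ is finite on $S$ in each bounded case. ∎

**PROOF OF THEOREM 2.** Part (i) follows from Lemma 2(b) and Theorem 1(i). Part (ii) follows from Lemma 2(c).

For (iii), put $H_n\equiv\sum_{k=1}^np_k^{1/m}$ and $d_n\equiv1-p_{n+1}/p_n\in(0,1)$. Then $H_n\to\infty$, and $\sum d_n=\infty$ because $p_n\to0$. Choose disjoint finite sets $D_1,D_2,\dots$ of positive integers such that $H_n\ge2^j$ on $D_j$ and $1\le\sum_{n\in D_j}d_n\le2$. Let $h_n\equiv2^{-j}d_n$ for $n\in D_j$, and $h_n\equiv2^{-n}d_n$ for all other $n\ge0$. With $\beta_n\equiv1-h_n$ we have
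$$\beta_0=p_1,\qquad\frac{p_{n+1}}{p_n}\le\beta_n<1,\qquad\gamma\equiv\prod_n\beta_n>0,\qquad\sum_nh_nH_n^m=\infty .$$
Put $a_0\equiv1$ and $a_n\equiv p_{n+1}/(2\beta_n)$ for $n\ge1$. Then $p_{n+1}/2\le a_n\le p_n/2$ for $n\ge1$. Hence $\theta_n\equiv a_{n+1}/(a_n\beta_n)$ lies in $(0,1]$ for all $n\ge0$.

The states are $0,1,2,\dots$ and $1',2',\dots$, and the initial state is $0$. From $n$ the process moves to $n+1$ with probability $\theta_n$, and otherwise to $(n+1)'$. From $n'$ it moves to $(n+1)'$. Take a clock with
$$\beta(n)\equiv\beta_n,\qquad\beta(n')\equiv\frac{p_{n+1}}{2(p_n-a_n)}\in(0,1).$$
By induction, $\Pr(X_n=n,\ N\ge n)=a_n$ and $\Pr(N\ge n)=p_n$.

Let $\Theta_0\equiv1$ and $\Theta_n\equiv\theta_0\cdots\theta_{n-1}$, so that $\gamma\Theta_n\le a_n\le\Theta_n$. Define
$$u(n)\equiv\Theta_n^{-1/m}\sum_{k<n}\Theta_k^{1/m},\qquad u(n')\equiv0,\qquad r\equiv u^m .$$
Then $Pu^m(n)=[u(n)+1]^m$ and $Pu^m(n')=0$. By Minkowski's inequality, $(L_m)$ holds on $S$ with $w=u+1$ and $b=M=1$. But
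$$R=\sum_nh_na_nu(n)^m\ge\gamma\sum_nh_n\Big(\sum_{k<n}a_k^{1/m}\Big)^m\ge\frac\gamma2\sum_nh_nH_n^m=\infty .\qquad∎$$

**REMARKS.** (1) Under $(L_m)$ at $x$, Theorem 2(ii) gives $R<\infty$ as soon as $EN^k<\infty$ for some $k>m$. For $m>1$ the moment of order $m$ does not suffice: take $p_n=[(n+1)\log(n+e)]^{-m}$ in Theorem 2(iii). This differs from sums of independent identically distributed variables, where $m$th moments of the summands and of the stopping time give an $m$th moment of the stopped sum [5].

(2) In Theorem 1(iv) one cannot take $k=m$. Let state $(j,n)$ lead to $(j,n+1)$ and carry the reward $jn^m$, for $j\ge1$ and $n\ge0$. Then $(L_m)$ holds at every state. A weight function which is finite everywhere would need $Mb^m\ge j$ for all $j$.

Randomized policies cannot be omitted either. In state $n=0,1,\dots$ let the reward be zero, and let one action lead to $n+1$ and the other to an absorbing state with reward $n!$. Each nonrandomized policy meets only bounded rewards from state $0$, whatever the clock. Yet even $(W)$ fails at $0$.

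(3) In their queueing example, van Nunen and Wessels obtain the weight functions for different discount factors by adding constants to a single function. With finitely many actions and a given initial state this is always possible:

**LEMMA 5.** *Let $A$ be finite. Then $(W)$ holds at $x$ if and only if there are a Borel function $V\ge\max_a|r(\cdot,a)|$ with $V(x)<\infty$ and constants $c(\varepsilon)>0$ such that*
$$P(V+c(\varepsilon))\le(1+\varepsilon)(V+c(\varepsilon))\qquad\text{for }0<\varepsilon\le1.\tag{5}$$

**PROOF.** Sufficiency is clear. For necessity we use a truncation argument of de la Vallée Poussin's type. Put $g\equiv\max_a|r(\cdot,a)|$ and $Qu\equiv\max_aPu(\cdot,a)$. For $j\ge1$, $(W)$ gives $v\ge g$ with $v(x)<\infty$ and $Qv\le(1+\frac1{2j})v$. Since $A$ is finite, induction on $n$ and dominated convergence show that $Q^n(g1_{\{g>K\}})\to0$ on $\{v<\infty\}$ as $K\to\infty$. By dominated convergence again, there are positive numbers $K_j\uparrow\infty$ with
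$$\sum_{n\ge0}(1+1/j)^{-n}Q^n(g1_{\{g>K_j\}})(x)\le2^{-j}.$$
The function $V_j\equiv\sum_{n\ge0}(1+1/j)^{-n}Q^n(g1_{\{K_j<g\le K_{j+1}\}})$ is bounded and satisfies $QV_j\le(1+1/j)V_j$. Hence $V\equiv K_1+\sum_jV_j$ dominates $g$, is finite at $x$, and satisfies
$$QV\le(1+\varepsilon)V+\sum_{j<1/\varepsilon}\sup V_j .$$
So (5) holds when $\varepsilon c(\varepsilon)$ is at least the last sum. ∎

By the proof of Lemma 1, $(L_m)$ is precisely the case $c(\varepsilon)=O(\varepsilon^{-m})$ of (5). For finite $A$, then, Lippman's conditions at $x$ add only a polynomial bound on the constants.

Lemma 5 fails for countable $A$. In state $0$, let action $(i,j)$, with $i,j\ge1$, lead with probability $1/j$ to its own deterministic path, on which a reward $ij$ is met after $i$ further steps. All other transitions lead to an absorbing state, and all other rewards are zero. Take $v=1+ij(1+\varepsilon)^{-d}$ at $d$ steps before the reward, $v=1$ in the absorbing state, and $v(0)=1+\sup_i i(1+\varepsilon)^{-i}$. Then $Pv\le(1+\varepsilon)v$, so $(W)$ holds on $S$. However, (5) with $\varepsilon=1/i$ gives $PV(0,(i,j))\ge i/e-c(1/i)/j$. This is unbounded, which forces $V(0)=\infty$.

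(4) Lemma 1 of [11] derives from Lippman's conditions weight functions $v_\varepsilon\ge|r|$ with
$$Pv_\varepsilon\le(1+\varepsilon)v_\varepsilon,\qquad v_\varepsilon(x)\le K\varepsilon^{-k}\qquad(0<\varepsilon\le1),\tag{6}$$
where $k=m$ and $K$ depends on $x$. Theorem 2 gives a partial converse. Suppose that (6) holds at a given $x$ for some $k>0$, with Borel functions $v_\varepsilon\ge|r|^p$ and $p>1$. Then $(L_m)$ holds at $x$ whenever $m\ge1$ and $m>k/(p-1)$.

Indeed, (3) gives $E[(1+\varepsilon)^{-N}v_\varepsilon(X_N)]\le v_\varepsilon(x)$. With $\varepsilon=2^{-j}$ we get $E[|r(Z_N)|^p;N<2^j]\le eK2^{jk}$. On $\{2^{j-1}\le N+1<2^j\}$ use $|r|\le2^{jm}+2^{-jm(p-1)}|r|^p$. This yields
$$R\le2^mE(N+1)^m+eK\sum_{j\ge1}2^{j(k-m(p-1))},$$
and Theorem 2(i) applies. The next remark shows that for $p=1$ no degree need exist.

(5) The two sets of conditions already differ for the stable $M/M/1$ queue. Its uniformized chain moves from $n$ to $n+1$ with probability $\lambda\in(0,1/2)$, and otherwise to $\max(n-1,0)$. Put $\theta\equiv(1-\lambda)/\lambda$. For the holding cost $\theta^n$, condition $(L_1)$ holds with $w(n)=\theta^n$ and $b=1$.

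Now take the holding cost $r(n)=n\theta^n$, and let $v(n)\equiv(n+c)\theta^n+c^2$ with $c\ge1$. Then $Pv(n)-v(n)=(1-2\lambda)\theta^n$ for $n\ge1$, and $Pv(0)-v(0)\le1+c$. So $Pv\le(1+1/c)v$. Thus $(W)$ holds on $S$, and (6) holds with $k=2$.

Nevertheless $(L_m)$ fails for every $m$. Start in state $1$ and let $T_K$ be the first visit to $\{0,K\}$. As $T_K$ is at most the hitting time of $0$, its tail has a geometric bound which is uniform in $K$. The proof of Lemma 2(c) uses only (3), which is valid for stopping times. So $(L_m)$ would bound $E\,r(X_{T_K})$ uniformly in $K$. But the gambler's ruin formula gives
$$E\,r(X_{T_K})=K\theta^K\frac{\theta-1}{\theta^K-1}\ge(\theta-1)K .$$
By Theorem 1(iii), the arrival and service rates can therefore be multiplied by a common state-dependent factor in such a way that $N$ has moments of all orders and the discounted holding cost is infinite. By Theorem 1(ii), no bounded factor has this effect.
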